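# Learning Minimax Control on the Fly: Randomization Gives Logarithmic Regret Against the Worst-Case Optimum

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much worst-case cost is lost by not knowing a linear system. Both system matrices are unknown and lie in a known compact set of stabilizable pairs. The state is observed, the loss is positive definite quadratic, and the horizon $T$ is known. The noise is an arbitrary sequence in a known Euclidean ball, fixed before the controller draws its random bits.

We give a randomized algorithm that needs no initial stabilizing policy. Its expected cost exceeds by only $O(\log T)$ the best worst-case cost of any causal controller that knows the system. Randomness is necessary. Deterministic controllers can achieve an excess of $O(\sqrt T)$, but in each dimension $n\ge5$ there is a family, with known input matrix, on which their excess is $\Omega(T^{1/2-1/(n-2)})$. The constants depend on the model set and the loss, and the algorithm is not computationally efficient.

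## 1 INTRODUCTION

*A little inaccuracy sometimes saves tons of explanation.* – Saki

Robust control starts from a model and a noise bound, and returns the smallest cost that can be guaranteed. An agent that learns on the fly has the noise bound but lacks the model. We would like to know how close it can come to the same guarantee.

Anonymous (n.d.) treats an unknown state matrix and a known input matrix with the ellipsoid method, and aims at constant regret. The bound stated there is constant when the noise radius is $O(T^{-1/2})$, and linear in $T$ when the radius is fixed. We keep the radius fixed, let both matrices be unknown, and take the optimal robust guarantee for the true system as the benchmark.

**Related Work:**

With stochastic noise, regret compares the cost with the optimal expected cost of the true system (Abbasi-Yadkori & Szepesvári, 2011). For Gaussian noise and two unknown matrices, its order is $\sqrt T$ (Simchowitz & Foster, 2020; Cassel et al., 2020). Our criterion replaces the average over the noise by a supremum.

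Nonstochastic control compares with the best linear controller on each noise sequence (Hazan et al., 2020). For unknown systems and strongly convex losses, the regret is $\tilde O(\sqrt T)$ (Simchowitz, 2020). This also holds without an initial stabilizer if the system is controllable (Chen & Hazan, 2021). These are the closest finite-time results that we know. They imply an excess of $\tilde O(\sqrt T)$ over the worst-case cost of their linear comparators. We obtain $O(\log T)$ over the worst-case cost of all causal controllers, but do not claim to match the best controller on each individual sequence.

Asymptotically near-optimal adaptive control under bounded disturbances goes back at least to Sokolov (1985). Later worst-case results concern $\ell_2$ gains (Rantzer, 2021), mistake counts (Ho et al., 2021) and the exact value of a scalar problem (Ho, 2026). Comparison with the value of an unknown game is standard for finite Markov games (Brafman & Tennenholtz, 2002; Tian et al., 2021).

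Several of our tools are borrowed. The opening phase combines large impulses (Chen & Hazan, 2021) with the excitation argument of Willems et al. (2005). We complete squares around the clairvoyant input as in Foster & Simchowitz (2020). Aggregating counterfactual closed loops for a known plant is studied by Xu (2026) and Nakamura et al. (2026). We also use exponential weights (Cesa-Bianchi & Lugosi, 2006), optimistic bonuses in the spirit of Zhang (2022), and a variant of the one-point gradient estimate of Flaxman et al. (2005).

**Major Contributions:**

1) For every known compact set of stabilizable systems, we give a randomized algorithm with $O(\log T)$ regret against the minimax cost, for noise sequences fixed in advance in a known ball (Theorem 3.7). Its states and inputs are bounded independently of $T$. We do not know whether the logarithm can be removed.

2) We show that deterministic controllers can achieve $O(\sqrt T)$, and that no smaller exponent holds in all dimensions (Theorems 3.8 and 3.9). On the hard family, a deterministic controller whose states are bounded independently of $T$ has regret $\Omega(T^{1-2/(n-2)})$.

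## 2 PRELIMINARIES

Write $\theta=[A\ B]$ and $z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m$. The system is
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t,\qquad x_0=0.\tag{1}$$
A noise sequence is *admissible* if $|w_t|\le1$ for all $t$, where $|\cdot|$ is the Euclidean norm. Any other radius $\epsilon$ multiplies all costs by $\epsilon^2$. For known $Q,R\succ0$, the loss and the total cost are
$$f(z)=x^\top Qx+u^\top Ru,\qquad J_T=\sum_{t=0}^{T-1}f(z_t)+x_T^\top Qx_T.\tag{2}$$

A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and private random bits. The minimax cost of a known system, and the regret of one controller on a set $\Theta$, are
$$V_T(\theta)=\inf_{\text{controllers}}\ \sup_w\ \mathbb E J_T,\qquad \mathrm{Reg}_T=\sup_{\theta\in\Theta}\Big[\sup_w\mathbb EJ_T-V_T(\theta)\Big].\tag{3}$$
Here $w$ ranges over admissible sequences. The controllers in the infimum may be nonlinear and may depend on $\theta$.

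We call $s(w)=1-|w|^2$ the *slack* of $w$. We write $s_\pm=\max(\pm s,0)$ and $|x|_P^2=x^\top Px$.

## 3 THE PROPOSED ALGORITHM: BETTING SHADOWS

**Assumption 1:** The state is observed exactly. The noise is admissible and does not depend on the controller's random bits.

**Assumption 2:** The true $\theta$ lies in a known compact set $\Theta$ of stabilizable pairs. The horizon $T\ge2$ is known.

Positive constants $c,C$ depend only on $\Theta,Q,R$ and may change between lines. A constant $C'$ may also depend on the parameter $\kappa$ introduced below.

The algorithm simulates a minimax controller for each candidate model. We call this simulation a *shadow*. The real trajectory is kept equal to a weighted mean of the shadows, so a disagreement of size $\gamma$ among them saves order $\gamma^2$ in cost, by convexity.

To maintain this equality, the noise fed to each shadow must be shifted. A shift tangent to the unit sphere has only a second-order cost, and noise inside the sphere leaves a saving that can pay for a shift. The remaining case is a radial shift near the sphere. There, two models disagree about how a small random input changes the slack, and we make them bet on it.

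### 3.1 The Shadow Preliminaries

**The LQR identity:** Let $P_\theta,K_\theta$ be the infinite-horizon LQR value matrix and gain. They are continuous, hence bounded, on $\Theta$. With $\Sigma=R+B^\top P_\theta B$,
$$f(z)+|\theta z|_{P_\theta}^2=|x|_{P_\theta}^2+|u-K_\theta x|_\Sigma^2.\tag{4}$$
In particular, the matrices $A+BK_\theta$ are uniformly exponentially stable.

**Lemma 3.1.** *Each $\theta\in\Theta$ has a deterministic controller whose trajectory $z_t^\theta(w)$ satisfies $J_T\le V_T(\theta)+1$ and $|z_t^\theta(w)|\le C$ for all admissible $w$.*

*Proof.* Run the Riccati recursion backwards from $P_T=Q$. Then $Q\preceq P_t\preceq P_\theta$, and (4) holds with $P_{t+1}$ on the left and $P_t,K_t,\Sigma_t$ on the right. Hence
$$|(A+BK_t)x|_{P_{t+1}}^2\le(1-c)|x|_{P_t}^2 .$$
Put $v_t=u_t-K_tx_t$ and sum the identity:
$$J_T=\sum_t\big(|v_t|_{\Sigma_t}^2+2w_t^\top P_{t+1}\theta z_t+|w_t|_{P_{t+1}}^2\big)=\sum_t|v_t-\psi_t(w)|_{\Sigma_t}^2+\chi(w).$$
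The second equality holds because $z$ is linear in $(v,w)$. The exponential decay gives $|\psi_t(w)|_{\Sigma_t}\le C$.

Take a controller within $1$ of the infimum. Replace $v_t$ by its expectation, which is a function of $w_0,\dots,w_{t-1}$. Then project it, in the $\Sigma_t$-norm, onto the ball of radius $C$. Neither step increases the expected cost on any $w$, and bounded $v$ gives bounded $z$. □

**The opening:** Given a gain $K$, define the closed-loop impulse response
$$G_0^\theta=\begin{bmatrix}0\\I\end{bmatrix},\qquad G_k^\theta=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^{k-1}B\quad(k\ge1).$$

**Lemma 3.2.** *There are $\delta_0,\rho\in(0,1)$ with the following property. For $0<\delta\le\delta_0$, a deterministic opening of length $t_0\le C\log(2/\delta)$ and cost at most $C\delta^{-2}$ ends with $|x_{t_0}|\le C$. It returns a gain with $\|K\|\le C$ and a set $\Theta_0\subseteq\Theta$ containing $\theta$. For all $\theta',\theta''\in\Theta_0$ and $k\ge0$,*
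$$\|(A'+B'K)^k\|\le C\rho^k,\qquad\|(\theta'-\theta'')G_k^{\theta'}\|\le C\delta\rho^k.\tag{5}$$
*For $k>n$, the matrix $G_k^{\theta'}$ is a linear combination of $G_1^{\theta'},\dots,G_n^{\theta'}$ with scalar coefficients of size at most $C\rho^k$.*

*Proof.* During the first $m(n+1)$ steps, apply $u=e_l/\delta$ at time $(l-1)(n+1)$ for $l=1,\dots,m$, and $u=0$ otherwise. Let $\Theta_0$ consist of the models that explain these data with admissible noise.

Fix $\theta',\theta''\in\Theta_0$ and put $E=\theta'-\theta''$, so that $|Ez_t|\le2$. Let $Z_0=[0;I]$ and $Z_k=[A'^{k-1}B';0]$ for $k\ge1$. Set $Z_k$ and $z_k$ to zero for $k<0$.

Write the characteristic polynomial of $A'$ as $\sum_{q=0}^n\chi_q\lambda^{n-q}$, with $\chi_0=1$. By Cayley–Hamilton, $N_k=\sum_q\chi_qZ_{k-q}$ vanishes for $k>n$. The noise contributes $O(1)$ over this bounded time. Hence, at $t=(l-1)(n+1)+k$ with $0\le k\le n$,
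$$\delta\sum_q\chi_qz_{t-q}=N_ke_l+O(\delta).$$
Thus $\|EN_k\|\le C\delta$. Induction on $k$ gives $D(\theta',\theta''):=\max_{k\le n}\|EZ_k\|\le C\delta$.

Consider any pair in $\Theta^2$ with $D=0$. Then $B'=B''$, and $A',A''$ agree on the controllable subspace of $\theta'$. The matrix $A'+B'K_{\theta''}$ is stable on that subspace, where it equals $A''+B''K_{\theta''}$. It is stable on the quotient by stabilizability. By compactness, its spectral radius stays uniformly below some $\rho<1$ whenever $D\le C\delta_0$, for small $\delta_0$. Take $K$ to be the LQR gain of any member of $\Theta_0$. This gives the first bound in (5).

The statement about $k>n$ follows by reducing $\lambda^{k-1}$ modulo the characteristic polynomial of $A'+B'K$. The coefficients are entries of a power of its companion matrix, so they are $O(\rho^k)$. For $k\le n$, the matrix $G_k^{\theta'}$ is a sum of $Z_0,\dots,Z_k$ multiplied on the right by bounded matrices. The second bound in (5) follows.

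Finish the opening by applying $u=Kx$ for $\lceil\log\delta/\log\rho\rceil$ steps. □

**The shadow of a model:** The controller of Lemma 3.1 may be discontinuous, and it accepts only admissible noise. We now smooth and extend it.

A shadow of $\theta$ receives a noise $\tilde w_t\in\mathbb R^n$, a width $\sigma_t\in(0,1]$, and a dither $\xi_t\in\mathbb R^m$ with $|\xi_t|\le\sqrt m\,\sigma_t$. Let $\phi(y)=2y/(1+|y|^2)$. This map takes values in the unit ball and has bounded first and second derivatives. Let $\zeta_t\in\mathbb R^n$ have density proportional to $(1+|\zeta|)^{-n-3}$.

Independently for each $t$, toss a coin that shows tails with probability $s(\tilde w_t)_+/2$.

- On heads, put $\hat w_t=\phi(\tilde w_t+\sigma_t\zeta_t)$.
- On tails, put $\hat w_t=\pm e_1$ with a fair sign.

These auxiliary variables are always averaged out, with the inputs held fixed. We write $\hat{\mathbb E}$ for this average. Since $(1-s(w)/2)\phi(w)=w$, and $\zeta_t$ is symmetric with finite variance,
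$$|\hat{\mathbb E}\hat w_t-\tilde w_t|\le C\sigma_t^2+s(\tilde w_t)_-,\qquad \hat{\mathbb E}|\hat w_t-\hat{\mathbb E}\hat w_t|^2\ge\tfrac12s(\tilde w_t)_+.\tag{6}$$

The shadow's trajectory and its *spread* are
$$\tilde z_t=\hat{\mathbb E}z_t^\theta(\hat w)+r_t+\bar r_t,\qquad S_t=\hat{\mathbb E}\big|z_t^\theta(\hat w)-\hat{\mathbb E}[z_t^\theta(\hat w)\mid\text{coins}]\big|.$$
Both $r$ and $\bar r$ are trajectories of $\theta$ from rest. The first uses $u=K_\theta x$ and noise $\tilde w_t-\hat{\mathbb E}\hat w_t$. The second uses $u=K_\theta x+\xi_t$ and no noise.

Thus $\tilde x_{t+1}=\theta\tilde z_t+\tilde w_t$. The spread $S_t$ and the *undithered part* $\tilde z_t-(0,\xi_t)$ depend only on inputs before time $t$.

**Lemma 3.3.** *Suppose $|\tilde w_t|\le C_0$ for all $t$. The following hold, with constants that may depend on $C_0$.*

*(i) The quantities $\tilde z_t$, $S_t$ and the undithered part are bounded by $C$.*

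*(ii) Let a second, primed, input sequence with the same bounds agree with the first before time $r$, and let $r<t\le r+n$. Suppose $|\tilde w'_q-\tilde w_q|\le\Lambda\sigma_q$ and $\sigma'_q/\sigma_q\in[1/\Lambda,\Lambda]$ for $r\le q<t$. Then $S'_t$ and the change in the undithered part are at most $C_\Lambda(S_t+\max_{r\le q<t}\sigma_q)$.*

*(iii) Let $\xi_t=\sigma_t\varepsilon_t$, where the $\varepsilon_t$ are independent and uniform on $\{\pm1\}^m$, and $\sigma_t,\tilde w_{t-1}$ depend only on signs before time $t$. Alternatively, let $\xi\equiv0$. There are $0<c_1\le C_1$ such that, with $\Psi(s)=C_1s_--c_1s_+$ and any nonrandom sequence $w^\circ$,*
$$\mathbb E\sum_{t<T}f(\tilde z_t)\le V_T(\theta)+C+\mathbb E\sum_{t<T}\Big[\Psi(s(\tilde w_t))-c_1S_t^2+C\sigma_t^2+C|\tilde w_t-w_t^\circ|^2\Big].\tag{7}$$

*Proof.* Part (i) follows from Lemma 3.1 and stability.

For (ii), condition on the coins. The two laws of $\hat w_0,\dots,\hat w_{t-1}$ differ in at most $n$ factors. By the form of the density of $\zeta_q$, their density ratio is at most $C_\Lambda$. So the change in the conditional mean of $z_t^\theta$, and its primed mean absolute deviation, are at most $C_\Lambda$ times its unprimed mean absolute deviation.

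The two laws of the coins differ by at most $C_\Lambda\max_q\sigma_q$ in total variation, and $z_t^\theta$ is bounded. The inputs of $r$ and $\bar r$ before time $t$ also change by at most $C_\Lambda\max_q\sigma_q$. This proves (ii).

For (iii), average Lemma 3.1 over $\hat w$. The cost of the mean trajectory equals the mean cost minus the weighted variances. The variance of $z_t^\theta$ is at least $S_t^2$. The variance of $x_{t+1}^\theta$ is at least that of $\hat w_t$, by independence. Adding $r$ changes the cost by at most $C\sum_t|\tilde w_t-\hat{\mathbb E}\hat w_t|$. By (6), the trajectory $z^\circ=\tilde z-\bar r$ therefore satisfies
$$\sum_{t<T} f(z_t^\circ)\le V_T(\theta)+1+\sum_{t<T}\big[\Psi(s(\tilde w_t))-c_1S_t^2+C\sigma_t^2\big].$$

It remains to add $\bar r$, whose own cost is at most $C\sum_t\sigma_t^2$. Let $q_t$ be its state. Polarizing (4) and summing shows that the cross term is twice
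$$\sum_t(u_t^\circ-K_\theta x_t^\circ)^\top\Sigma\xi_t+\sum_t\tilde w_t^\top P_\theta q_{t+1}-x_T^{\circ\top}P_\theta q_T .$$
The first sum has mean zero, and the last term is bounded. Since $\mathbb Eq_{t+1}=0$, we may replace $\tilde w_t$ by $\tilde w_t-w^\circ_t$ in the expectation of the second sum. The bound $\sum_t|q_t|^2\le C\sum_t\sigma_t^2$ now gives (7). □

### 3.2 Learning to Control with Betting Shadows

The parameters are $c_2,\beta,\kappa,C_2,M,\delta,\eta$. They will be fixed in this order, independently of $T$, with $M\ge8$ and $M\delta\le1$.

**The models:** Run the opening. Partition $\Theta_0$ into $N\le(CT)^{n(n+m)}$ cells of diameter at most $1/T$. In each cell, choose a model $\theta_i$ whose value $V_T$ is within $1$ of the infimum over that cell.

Give each model a shadow $\tilde z_{i,t}$ with spread $S_{i,t}$. Before $t_0$, feed it width $T^{-1/2}$, zero dither and zero noise. The one exception is $\tilde w_{i,t_0-1}$, which is chosen to make $\tilde x_{i,t_0}=x_{t_0}$.

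From now on, terms with a time index below $t_0$ are omitted. The models carry probability weights $p_{i,t}$, and we write $\langle h\rangle_t=\sum_ip_{i,t}h_i$.

**The input:** Put $\tilde v_{i,t}=\tilde u_{i,t}-K\tilde x_{i,t}$ and $d_{i,t}=\tilde v_{i,t}-\langle\tilde v_t\rangle_t$. All shadows receive the same dither, so $d_{i,t}$ is known before $\xi_t$ is drawn. Define
$$\begin{aligned}b_{i,t}^2&=\frac1T+\sum_{k\ge0}\rho^k\big(|d_{i,t-k}|^2+S_{i,t-k}^2\big),&\gamma_t^2&=\langle b_t^2\rangle_t,\\ \omega_{i,t}^2&=\sum_{k\ge0}\rho^k\,b_{i,t-k}^2/\gamma_{t-k}^2,&a_{i,t}&=\min(1,\omega_{i,t}\gamma_t).\end{aligned}\tag{8}$$
Here $\gamma_t$ measures the recent disagreement, and $a_{i,t}$ will be the stake of model $i$. Set $\sigma_t=\kappa\gamma_t$, draw $\varepsilon_t$ uniformly from $\{\pm1\}^m$, put $\xi_t=\sigma_t\varepsilon_t$, and apply $u_t=\langle\tilde u_t\rangle_t$.

**The noise fed to the shadows:** Let
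$$y_{i,t}=\sum_kG_k^{\theta_i}d_{i,t-k},\qquad w_{i,t}=x_{t+1}-\theta_iz_t .$$
Feed shadow $i$ the noise $\tilde w_{i,t}=w_{i,t}-\mu_{i,t}-\nu_t$, where
$$\mu_{i,t}=\sum_jp_{j,t}(\theta_j-\theta_i)y_{j,t},\qquad\nu_t=\sum_j(p_{j,t+1}-p_{j,t})\theta_jy_{j,t}.\tag{9}$$
This choice maintains
$$\tilde z_{i,t}=z_t+y_{i,t}-\langle y_t\rangle_t,\qquad\text{and hence}\qquad z_t=\langle\tilde z_t\rangle_t.\tag{10}$$
Indeed, (9) and (10) at time $t$ give
$$\tilde x_{i,t+1}=x_{t+1}+\theta_iy_{i,t}-\sum_jp_{j,t+1}\theta_jy_{j,t}.$$
The vector $\theta_iy_{i,t}$ is the state part of $y_{i,t+1}$. The input part of (10) follows from the definition of $d$.

**The bets:** Write $s_{i,t}=s(w_{i,t})$ and $\tilde s_{i,t}=s(\tilde w_{i,t})$. Fix $t$, models $i,j$, a lag $0\le k\le n$, and a coordinate $l\le m$. Put $r=t-k$ and
$$\ell_{ij}^k=(G_k^{\theta_j})^\top(\theta_j-\theta_i)^\top w_{i,t}\in\mathbb R^m,$$
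with coordinates $\ell_{ij}^{kl}$. If model $i$ is true, its slack does not depend on $\xi_r$. If model $j$ is true, that slack has direct derivative $-2\ell_{ij}^k$ with respect to $\xi_r$. Define
$$\begin{aligned}g(s,\ell)&=\operatorname{sign}(s\ell)\min(|s|,M\sigma_r|\ell|),\\ X_{ij}^{kl}&=-\frac{a_{j,r}}{\sigma_r}\,\varepsilon_{r,l}\,g(s_{i,t},\ell_{ij}^{kl}),\\ Y_{ij}^{kl}&=2a_{j,r}|\ell_{ij}^{kl}|\,\mathbf 1\{2|s_{i,t}|\le M\sigma_r|\ell_{ij}^{kl}|\}-C_2\sum_{k'<k}a_{j,t-k'}|\ell_{ij}^{k'}|.\end{aligned}\tag{11}$$
The function $g$ is $1$-Lipschitz in $s$ and $M\sigma_r$-Lipschitz in $\ell$. Up to small errors, model $i$ predicts that $X$ has mean zero, while model $j$ predicts that its mean is at least that of $Y$.

Define $\beta_k=\beta+mC_2\sum_{k'>k}\beta_{k'}$ downwards from $k=n$. Put $X_{ij}=\sum_{k,l}\beta_kX_{ij}^{kl}$, and define $Y_{ij}$ in the same way.

**The weights:** The loss of model $i$ at time $t$ is
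$$\begin{aligned}L_{i,t}={}&f(\tilde z_{i,t})-f(z_t)+c_1(|s_{i,t}|+S_{i,t}^2)-C_1|\tilde s_{i,t}-s_{i,t}|-c_2a_{i,t}^2\\&+\sum_jp_{j,t}(X_{ij}-X_{ji}+Y_{ji}).\end{aligned}\tag{12}$$
The weights are $p_{i,t}\propto\exp(-\eta\sum_{q\le t-n-1}L_{i,q})$. The delay keeps them independent of the signs that are currently being bet on.

**Alg: Betting Shadows** $(\Theta,Q,R,T)$

> Run the opening, choose the models and start their shadows.
>
> For $t=t_0$ to $T-1$:
> 1. Compute $p_t$ and $p_{t+1}$ from the recorded losses.
> 2. Compute (8) and draw the dither $\xi_t$.
> 3. Apply $u_t=\langle\tilde u_t\rangle_t$ and observe $x_{t+1}$.
> 4. Feed each shadow according to (9).
> 5. Settle the bets (11) and record the losses (12).
>
> End For

### 3.3 The Analysis of the Algorithm: Betting Shadows

**Lemma 3.4.** *There is a constant $C_0$, depending only on $\Theta,Q,R$, with the following property. For sufficiently small $\kappa,\delta,\eta$ and every sequence of signs,*
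$$|\tilde w_{i,t}|\le C_0,\qquad\sigma_t\le1,\qquad|\tilde z_{i,t}|+|z_t|+|w_{i,t}|+b_{i,t}\le C,\qquad|L_{i,t}|\le C',$$
*and $\rho^{1/2}\le p_{i,t+1}/p_{i,t}\le\rho^{-1/2}$.*

*Proof.* Put $v_t=u_t-Kx_t$. Then
$$z_t=z_t^{\rm free}+\sum_kG_k^\theta v_{t-k},\qquad w_{i,t}=w_t+(\theta-\theta_i)z_t.\tag{13}$$
Here $z^{\rm free}$ is the bounded response to $x_{t_0}$ and the noise under $u=Kx$. Choose $C_0$ so that $C_0-1$ bounds both $|w_t+(\theta-\theta_i)z_t^{\rm free}|$ and the noises fed before $t_0$.

Suppose the claims hold before time $t$. By Lemma 3.3(i), $d_{i,t}$, $b_{i,t}$ and $\gamma_t$ are bounded. Thus $\sigma_t\le1$ for small $\kappa$, and $\tilde z_{i,t},z_t,v_t$ are bounded. The ratio $p_{i,t+1}/p_{i,t}$ is within $C'\eta$ of $1$. By (5), (9) and (13),
$$|\tilde w_{i,t}|\le C_0-1+C\delta+C'\eta\le C_0 .$$
Finally, $|\ell_{ij}^k|\le C\delta$ and $|X_{ij}^{kl}|\le CM\delta\,a_{j,t-k}$. This bounds the losses. □

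We record the consequences used below. By (8) and the bound on the weight ratios, each of $\gamma_t,\omega_{i,t},a_{i,t}$ is at least $c$ times its preceding value. Moreover, $\langle\omega_t^2\rangle_t\le C$. Hence, for $k\le n$,
$$\langle a_t^2\rangle_t\le C\gamma_t^2,\qquad\langle a_{t-k}\rangle_t\le C'\sigma_{t-k},\qquad\sum_{q\ge0}\rho^q|d_{i,t-q}|\le Cb_{i,t}\le Ca_{i,t}.\tag{14}$$
Using (5), (9), (10) and (12), we then obtain
$$|\mu_{i,t}|\le C\delta\gamma_t,\qquad|\nu_t|\le C\eta\langle L_{t-n}^2\rangle_t^{1/2}\gamma_t,\qquad|L_{i,t}|\le C'(a_{i,t}+\gamma_t+|s_{i,t}|).\tag{15}$$

The next lemma limits how far later inputs can react to a dither.

**Lemma 3.5.** *Reverse one sign $\varepsilon_{r,l}$, keep the noise and all other signs fixed, and mark the new run by primes. For $r\le t\le r+n$, we have $p'_t=p_t$ and $|z'_t-z_t|\le C'\gamma_t$.*

*Proof.* The weights agree because of the delay. They are also comparable throughout this window, so we write $\|h\|=\langle|h|^2\rangle^{1/2}$ for any one of them. We prove by induction that
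$$\|\tilde z'_t-\tilde z_t\|\le C'\gamma_t,\qquad 1/C'\le\gamma'_t/\gamma_t\le C'.$$
At $t=r$ only the dither changes, by $2\sigma_r$.

Assume the claim for $r\le q<t$. By linearity, $|z'_q-z_q|+\|y'_q-y_q\|\le C'\gamma_q$. In (9), the vectors $y_j$ enter only through averages. Together with (13), this gives $|\tilde w'_{i,q}-\tilde w_{i,q}|\le C'\sigma_q$ for *every* $i$.

By Lemma 3.3(ii), $S'_{i,t}$ and the change in the undithered part of shadow $i$ are at most $C'(S_{i,t}+\gamma_t)$. Since $\|S_t\|\le\gamma_t$, we get
$$\|d'_t-d_t\|+\|S'_t\|\le C'\gamma_t .$$
Hence $\gamma'_t\le C'\gamma_t$, and exchanging the two runs gives the reverse inequality. Therefore $|\xi'_t-\xi_t|\le C'\gamma_t$, which completes the induction. □

Let $*$ be the index of the cell containing the true $\theta$. The bets cost this model almost nothing.

**Lemma 3.6.** *If $C_2$ is large enough in terms of $\kappa$, then at every time $t$,*
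$$\mathbb E\sum_jp_{j,t}(X_{*j}-X_{j*}+Y_{j*})\le C'M\delta\,\mathbb E(a_{*,t}^2+\gamma_t^2)+C'/T.$$

*Proof.* Fix $k,l$, put $r=t-k$, and reverse $\varepsilon=\varepsilon_{r,l}$. This preserves the law of the signs and leaves $p_t,a_{j,r},\sigma_r$ unchanged. Inside the expectation, we may therefore replace $X_{ij}^{kl}$ by its average over the two runs,
$$\bar X_{ij}=\frac{a_{j,r}}{2\sigma_r}\,\varepsilon\,(g'-g).$$

First take $i=*$. By (13), $w_{*,t}$ changes by at most $C/T$, so $|g'-g|\le C/T$. By (14), $\sum_jp_{j,t}|\bar X_{*j}|\le C'/T$.

Now take $j=*$, and write $s=s_{i,t}$ and $\ell=\ell_{i*}^{kl}$. We have $v'_r-v_r=-2\varepsilon\sigma_re_l$. Lemma 3.5 gives $|v'_q-v_q|\le C'\gamma_q$ for $r<q\le t$. By (5) and (13),
$$|w'_{i,t}-w_{i,t}|\le C'\delta\gamma_t,\qquad|\ell'-\ell|\le C'\delta^2\gamma_t.$$
Expanding the slack and using $\|\theta-\theta_*\|\le1/T$ gives
$$|s'-s-4\varepsilon\sigma_r\ell|\le C'\Big(\sum_{k'<k}\gamma_{t-k'}|\ell_{i*}^{k'}|+\delta^2\gamma_t^2+\frac{\gamma_t}T\Big).$$

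The quantity $\varepsilon[g(s+4\varepsilon\sigma_r\ell,\ell)-g(s,\ell)]$ is always nonnegative. Since $M\ge8$, it equals $4\sigma_r|\ell|$ when $2|s|\le M\sigma_r|\ell|$. The Lipschitz bounds on $g$, together with $a_{*,r}/\sigma_r\le\omega_{*,r}/\kappa$, now yield
$$\bar X_{i*}\ge2a_{*,r}|\ell|\,\mathbf 1\{2|s|\le M\sigma_r|\ell|\}-C'\omega_{*,r}\Big(\sum_{k'<k}\gamma_{t-k'}|\ell_{i*}^{k'}|+M\delta^2\gamma_t^2+\frac{\gamma_t}T\Big).$$

Suppose $\omega_{*,t}\gamma_t<1$. Then $\omega_{*,q}\gamma_q\le C$ for $r\le q\le t$, and so
$$\omega_{*,r}\gamma_q\le C\omega_{*,q}\gamma_q\le Ca_{*,q}.$$
None of the constants so far depends on $C_2$. Taking $C_2$ large therefore gives
$$Y_{i*}^{kl}-\bar X_{i*}\le C'M\delta^2a_{*,t}\gamma_t+C'/T .$$
Otherwise $a_{*,t}=1$, and the direct bound $Y_{i*}^{kl}-\bar X_{i*}\le CM\delta$ suffices. Average over $i$, and sum over $k,l$ with the coefficients $\beta_k$. □

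**Theorem 3.7.** *Under Assumptions 1 and 2, the parameters can be chosen so that Betting Shadows satisfies*
$$\mathrm{Reg}_T\le C\log T .$$
*Moreover, $|z_t|\le C$ for every admissible noise sequence and every outcome of the signs.*

*Proof.* We may assume $T>t_0$. All sums below run over $t_0\le t<T$. Put
$$\Gamma=\sum_t\gamma_t^2,\qquad\mathcal S=\sum_t\langle|s_t|\rangle_t .$$
By (15),
$$\sum_t\langle L_t^2\rangle_t\le C'(\Gamma+\mathcal S),\qquad\sum_t|\nu_t|\le C'\eta(\Gamma+\mathcal S).\tag{16}$$

*Step 1: the average loss is large.* By (10),
$$\langle f(\tilde z_t)\rangle_t-f(z_t)=\langle f(\tilde z_t-z_t)\rangle_t\ge c\langle|d_t|^2\rangle_t .$$
By (8) and the weight ratios, $\Gamma\le1+C\sum_t\langle|d_t|^2+S_t^2\rangle_t$. So the $f$ and $S^2$ terms of (12) contribute at least $c_3\Gamma-C$, where $c_3>0$ is independent of the parameters.

Next,
$$w_{i,t}^\top(\theta_j-\theta_i)y_{j,t}=\sum_{k\ge0}(\ell_{ij}^k)^\top d_{j,t-k},$$
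where $\ell^k_{ij}$ is defined by the same formula for all $k$. For $k>n$, Lemma 3.2 gives $|\ell_{ij}^k|\le C\rho^k\max_{k'\le n}|\ell_{ij}^{k'}|$. Put
$$W_t=\sum_{i,j}p_{i,t}p_{j,t}\sum_{k\le n}a_{j,t-k}|\ell_{ij}^k| .$$
By (14), $\langle|w_{i,t}^\top\mu_{i,t}|\rangle_t\le CW_t$. Expanding $\tilde s_{i,t}$ gives
$$\langle|\tilde s_t-s_t|\rangle_t\le CW_t+C\delta^2\gamma_t^2+C|\nu_t|.\tag{17}$$

The $X$ terms cancel exactly in $\langle L_t\rangle_t$. For the $Y$ terms, use
$$2|\ell|\,\mathbf 1\{2|s|\le M\sigma|\ell|\}\ge2|\ell|-\frac{4|s|}{M\sigma}.$$
The definition of $\beta_k$ absorbs the negative terms in (11). With (14), this gives
$$\sum_{i,j}p_{i,t}p_{j,t}Y_{ij}\ge\beta W_t-\frac{C'}M\langle|s_t|\rangle_t .$$
Fix $\beta$ large enough to cancel $C_1$ times the $W_t$ term of (17). Then
$$\sum_t\langle L_t\rangle_t\ge(c_3-Cc_2-C\delta^2)\Gamma+\Big(c_1-\frac{C'}M\Big)\mathcal S-C'\eta(\Gamma+\mathcal S)-C.\tag{18}$$

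*Step 2: the average loss is little more than that of $*$.* The weights $p_{t+n}$ are ordinary exponential weights for round $t$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives the standard bound
$$\sum_t\langle L_t\rangle_{t+n}\le\sum_tL_{*,t}+\frac{\log N}\eta+\eta\sum_t\langle L_t^2\rangle_{t+n}.$$
With $H_i=\sum_{q=t-n}^{t-1}L_{i,q}$, we have $|p_{i,t+n}/p_{i,t}-1|\le C\eta(|H_i|+\langle|H|\rangle_t)$. Therefore
$$|\langle L_t\rangle_{t+n}-\langle L_t\rangle_t|\le C\eta\langle L_t^2+H^2\rangle_t .$$
By (16) and the comparability of the weights,
$$\sum_t\langle L_t\rangle_t\le\sum_tL_{*,t}+\frac{\log N}\eta+C'\eta(\Gamma+\mathcal S).\tag{19}$$

*Step 3: the loss of $*$ is small.* Apply (7) to its shadow, with $w^\circ_t=w_t$ from $t_0$ on and $w_t^\circ=0$ earlier. The earlier times contribute at most $C$. By the choice of the models, $V_T(\theta_*)\le V_T(\theta)+1$. By (13) and (15),
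$$|\tilde w_{*,t}-w_t|\le C/T+(C\delta+C'\eta)\gamma_t .$$
Since $\Psi$ is $C_1$-Lipschitz and $s_{*,t}\ge-C/T$,
$$\Psi(\tilde s_{*,t})+c_1|s_{*,t}|-C_1|\tilde s_{*,t}-s_{*,t}|\le(C_1+c_1)(s_{*,t})_-\le C/T.$$
Add Lemma 3.6. If $C'M\delta\le c_2$, the term $-c_2a_{*,t}^2$ absorbs its $a_{*,t}^2$ error. Hence
$$\mathbb E\sum_tL_{*,t}\le V_T(\theta)-\mathbb E\sum_tf(z_t)+(C\kappa^2+C'M\delta+C'\eta)\,\mathbb E\Gamma+C'.\tag{20}$$

*Step 4: the parameters.* Choose $c_2$ and $\kappa$ so that $Cc_2+C\kappa^2\le c_3/2$. This fixes $C_2$ and all constants $C'$. Choose $M$ so that $C'/M\le c_1/2$. Finally, take $\delta$ and $\eta$ small enough that the remaining multiples of $\Gamma$ and $\mathcal S$ are absorbed. Combining (18)–(20) gives
$$\mathbb E\sum_tf(z_t)\le V_T(\theta)+\frac{\log N}\eta+C'.$$
All parameters now depend only on $\Theta,Q,R$. The opening and the terminal state add a constant, and $\log N\le C\log T$. Boundedness follows from Lemmas 3.2 and 3.4. □

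### 3.4 No Coins, More Pain

Without a dither, a controller can still reduce its regret by making the opening impulses larger. The quadratic dependence on model error in the next proof parallels Simchowitz (2020).

**Theorem 3.8.** *Under Assumptions 1 and 2, a deterministic controller achieves $\mathrm{Reg}_T\le C\sqrt T$.*

*Proof.* Run the algorithm with $\xi\equiv0$, without the $X$ and $Y$ terms, and with $\delta=cT^{-1/4}$. Lemma 3.4 and Steps 2 and 3 still hold, and Lemma 3.6 is not needed. In Step 1, the uncancelled term satisfies
$$CW_t\le C\delta\gamma_t\le c_3\gamma_t^2/4+C\delta^2 .$$
Including the opening, the regret is at most $C(\delta^{-2}+T\delta^2+\log T)$. □

The next theorem shows that large excursions cannot be avoided. Its plants have $B=I$. After rescaling the inputs, they have a known invertible input matrix and scalar loss weights, which is the setting of Anonymous (n.d.).

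**Theorem 3.9.** *For every $n\ge5$, there are $Q,R\succ0$, a compact family $\Theta$ with $B=I_n$, and $c>0$ with the following property. For every deterministic controller, every $T$ and every $D\ge2$, some plant and admissible noise sequence produce one of two outcomes:*

- *$|x_t|>D$ at some time, and $J_T-V_T(\theta)\ge cD^2-2$;*
- *$J_T-V_T(\theta)\ge cD^{-2}T^{1-2/(n-2)}-2$.*

*In particular, $\mathrm{Reg}_T\ge cT^{1/2-1/(n-2)}-2$.*

*Proof.* The notation is local to this proof. By scaling, we may take the noise constraint to be $|w_t|^2\le0.26$. Split $x=(\alpha,y)$, $u=(\beta,v)$ and $w=(h,\omega)$ in $\mathbb R\times\mathbb R^{n-1}$. For an unknown unit vector $e\in\mathbb R^{n-1}$, let
$$\alpha_{t+1}=\tfrac34\alpha_t-\tfrac14e^\top y_t+\beta_t+h_t,\qquad y_{t+1}=v_t+\omega_t,$$
$$f=\tfrac18(\alpha^2+|y|^2)+\tfrac52\beta^2+\tfrac13|v|^2.$$

*The benchmark.* A controller that knows $e$ can use $\beta=-0.2\alpha$ and $v=0.3\alpha e$. The closed loop is stable, with eigenvalues $0$, $0.25$ and $0.3$, and its loss is $0.255\alpha^2+|y|^2/8$. Extend the noise by zero to all integer times.

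The part of $y_t$ orthogonal to $e$ equals that of $\omega_{t-1}$, so it costs no more than the energy of that noise component. For the rest, put $F_t=\alpha_{t+1}-0.55\alpha_t$ and $H_t=0.3\alpha_{t-1}$. Then
$$h_t=F_t+e^\top y_t/4,\qquad e^\top\omega_{t-1}=e^\top y_t-H_t .$$
Minimizing over $e^\top y_t$ gives
$$h_t^2+(e^\top\omega_{t-1})^2-\tfrac18(e^\top y_t)^2\ge\tfrac1{15}(14F_t^2+8F_tH_t-H_t^2).$$
The sum of the right side over $t$, minus $0.255\sum_t\alpha_t^2$, equals
$$\tfrac{209}{375}\sum_t(\alpha_{t+1}-\alpha_t)^2-\tfrac2{25}\sum_t(\alpha_{t+2}-\alpha_t)^2 .$$
This is nonnegative, because the second sum is at most four times the first. The cost is thus at most $\sum_t|w_t|^2$, and $V_T(\theta)\le0.26T$.

*The adversary.* Fix a unit vector $\bar e$. The sphere has dimension $n-2$. So within distance $2/D$ of $\bar e$ there are $T+1$ unit vectors at mutual distance at least $2\sqrt{2\varrho}$, where
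$$\varrho=cD^{-2}T^{-2/(n-2)}\le1/5 .$$
Call these vectors candidates.

The adversary always takes $\omega_t$ opposite to $v_t$, of length $\min(0.1,|v_t|)$. Thus $|y_{t+1}|=(|v_t|-0.1)_+$. Until the first time that $|y_t|>D$, it answers
$$\alpha_{t+1}=\tfrac34\alpha_t+\beta_t+\tfrac12+\max\Big\{-\tfrac{1-\varrho}4|y_t|,\ -\tfrac14\bar e^\top y_t-\tfrac12\Big\}.$$
It then discards any candidate with $e^\top y_t>(1-\varrho)|y_t|$. Such a candidate is at distance less than $\sqrt{2\varrho}$ from $y_t/|y_t|$, so at most one is discarded per step.

For every survivor we have $|(e-\bar e)^\top y_t|\le2$, and the answer corresponds to some $h_t\in[-\frac12,\frac12]$. Hence $|w_t|^2\le0.26$. Once $|y_t|>D$, the adversary selects a survivor and uses $h_t=\frac12$ from then on. If this never happens, it selects a survivor at the end. Because the controller is deterministic, that plant and the resulting fixed noise sequence reproduce the run.

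*The cost.* Put $\Lambda(x)=\alpha-|y|/5$. Let $\varrho_t=\varrho$ before the switch and $\varrho_t=0$ from the switch on. In both phases,
$$\begin{aligned}f(z_t)+\Lambda(x_{t+1})-\Lambda(x_t)\ge{}&\tfrac12+\big[\tfrac18\alpha_t^2-\tfrac14\alpha_t\big]+\big[\tfrac52\beta_t^2+\beta_t\big]\\&+\big[\tfrac13|v_t|^2-\tfrac15(|v_t|-0.1)_+\big]\\&+\tfrac18|y_t|^2-\big(\tfrac1{20}-\tfrac{\varrho_t}4\big)|y_t|.\end{aligned}$$
The three brackets are at least $-0.125$, $-0.1$ and $-0.01$. Before the switch, the right side is therefore at least $0.26+\varrho/40$. From the switch on, it is at least $0.26+(|y_t|-0.2)^2/8$.

Sum over $t$ and use $|x_T|^2/8\ge\Lambda(x_T)-2$. This gives the first outcome if there is a switch, and the second if there is none. The last claim follows by taking $D^2=4T^{1/2-1/(n-2)}$. □

Suppose a deterministic controller keeps the states of this family below a constant independent of $T$. Taking $D$ above that constant shows that its regret is $\Omega(T^{1-2/(n-2)})$. On the same family, the randomized algorithm of Theorem 3.7 has bounded states and regret $O(\log T)$.

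## REFERENCES

Yasin Abbasi-Yadkori and Csaba Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. In *COLT*, 2011.

Anonymous. Learning to control on the fly. Manuscript under double-blind review, n.d.

Ronen Brafman and Moshe Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3, 2002.

Asaf Cassel, Alon Cohen, and Tomer Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In *ICML*, 2020.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Xinyi Chen and Elad Hazan. Black-box control for linear dynamical systems. In *COLT*, 2021.

Abraham Flaxman, Adam Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

Dylan Foster and Max Simchowitz. Logarithmic regret for adversarial online control. In *ICML*, 2020.

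Elad Hazan, Sham Kakade, and Karan Singh. The nonstochastic control problem. In *ALT*, 2020.

Dimitar Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. *arXiv:2608.13651*, 2026.

Dimitar Ho, Hoang Le, John Doyle, and Yisong Yue. Online robust control of nonlinear systems with large uncertainty. In *AISTATS*, 2021.

Masataka Nakamura, Kaito Ito, and Hideaki Ishii. Online switching control as learning with experts. *arXiv:2611.18352*, 2026.

Anders Rantzer. Minimax adaptive control for a finite set of linear systems. In *L4DC*, 2021.

Max Simchowitz. Making non-stochastic control (almost) as easy as stochastic. In *NeurIPS*, 2020.

Max Simchowitz and Dylan Foster. Naive exploration is optimal for online LQR. In *ICML*, 2020.

Victor F. Sokolov. Adaptive suboptimal control of a linear system with bounded disturbances. *Systems & Control Letters*, 6, 1985.

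Yi Tian, Yuanhao Wang, Tiancheng Yu, and Suvrit Sra. Online learning in unknown Markov games. In *ICML*, 2021.

Jan Willems, Paolo Rapisarda, Ivan Markovsky, and Bart De Moor. A note on persistency of excitation. *Systems & Control Letters*, 54, 2005.

Yunzong Xu. Online control via counterfactual tracking. *arXiv:2607.13029*, 2026.

Tong Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4, 2022.
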